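# Double primality is asymptotically free: connected executions that keep almost all stable matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable marriage instance is doubly prime, in Ishida's sense, when neither its preferences nor its deferred-acceptance execution splits into independent parts. Ishida asked what this requirement costs in stable matchings: at size four it lowers the maximum from 10 to 6. We prove that the relative cost tends to zero. Given any instance with $n$ agents on each side and strict complete preferences, there is a doubly prime instance on the same agents in which a fraction $1-o(1)$ of the original stable matchings remain stable, uniformly over instances. The maximum number of stable matchings over doubly prime instances is therefore asymptotic to the unrestricted maximum. The main step shows that, for fixed $K$, two independent uniformly random stable matchings are unlikely to share any pair of probability at most $K/n$. The fraction lost cannot always vanish quickly: when $n\ge2$ is a power of two, some instance loses at least $1/(2\log_2 n+2)$ of its stable matchings under every doubly prime replacement.

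## 1. Introduction

Ishida [1] factors a stable marriage instance in two ways, by its preferences and by the execution of deferred acceptance, and calls it *doubly prime* when both factorisations are trivial. Let $f(n)$ be the largest number of stable matchings in an instance with $n$ agents on each side and strict complete preferences. Let $f_{\rm dp}(n)$ be the largest number in a doubly prime instance. The two agree at sizes three and five, while $f_{\rm dp}(4)=6$ and $f(4)=10$. Open problem E of [1] asks whether the restriction costs anything at other sizes.

This paper answers the asymptotic form of that question (Corollary 7.1):

$$f_{\rm dp}(n)=(1-o(1))\,f(n).$$

Even the exponential growth rate of $f(n)$ is unknown, so we do not start from an extremal construction. We show that *every* large instance can be made doubly prime while keeping almost all of its stable matchings (Theorem 7).

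There is a reason to expect a constant loss instead. A doubly prime execution rejects at least $n-1$ proposals, and a rejected pair lies in no stable matching. In some instances every pair lies in exactly a fraction $1/n$ of the stable matchings. Whichever $n-1$ pairs are sacrificed, a random stable matching then contains about one of them on average. The sacrificed pairs must connect the whole market, and yet their occurrences must be concentrated on few stable matchings.

We find such pairs inside a second random stable matching. Theorem 6 says that two independent samples rarely have a low-probability pair in common, even when the expected number of such common pairs is one. Theorem 8 gives a limit on the other side: the fraction lost in Theorem 7 cannot be $o(1/\log n)$ for all instances.

We do not decide whether $f_{\rm dp}(n)=f(n)$ exactly for large $n$, and we claim no rate in Theorem 7. Theorem 8 concerns keeping the stable matchings of a given instance, and does not separate the two maxima.

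*Related work.* The problem of determining $f(n)$ is Knuth's [4]. The constructions of Irving and Leather [5] and Thurber [6] give $2.28^n/\mathrm{poly}(n)$. Karlin, Oveis Gharan and Weber [7] proved the first exponential upper bound. Entropy arguments followed [8,9,10], with Kawarabayashi, Wada and Yoneda [9] reaching $2.999^n$.

For $f_{\rm dp}$, the only earlier results we know are the computations at sizes three to six in [1]. It is easy to see that $f_{\rm dp}(n)\ge f(n-1)$: add a mutual-first pair whose receiver is everybody's first choice. That bound is not asymptotic to $f(n)$, because $f(n)\ge2f(n-2)$.

*Relation to earlier methods.* Several ingredients are borrowed. The levels of Section 3 are those of Teo and Sethuraman [11], and the volume estimate there is a relative of the growth estimates in [7,9]. Comparing two independent samples through their disagreement clusters is the method of van den Berg [12] and Sheffield [13]. The square in Lemma 5 is a duplicate-variable argument in the style of Ginibre [14]. The last step of Theorem 6 uses Daykin's inequality [15] and sums a second moment over scales, as in capacity bounds for percolation [16] and collision arguments for random walks [17]. The example of Section 7 is a variant of the doubling construction of [5].

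*Recent work in other directions.* Eppstein [18] studies which graphs occur as the set of stable pairs, and Xu [10] bounds the number of stable matchings by the size of that set. Boehmer and Heeger [19] study algorithms for prescribed forced and forbidden pairs. Here the forbidden pairs are ours to choose, subject to connectivity.

*How the statements are labelled.* Following [1], the tag PROVED marks a statement established by proof. Nothing below depends on a computation.

*Organisation.* Section 2 reduces the problem to choosing a connecting set of pairs. Section 3 groups proposers whose partners vary together, and Section 4 sets up an exploration of two random stable matchings. Section 5 combines these tools. Section 6 proves the main theorem, Section 7 gives the limiting example, and Section 8 lists open problems.

## 2. Preliminaries: the proposal graph

### Model and classical facts

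An instance $I$ of size $n$ has $n$ proposers $P$ and $n$ receivers $R$, each with a strict complete order on the other side. A matching is viewed both as a set of pairs and as a partner function. A *stable pair* is a pair lying in some member of $\mathrm{Stab}(I)$, the set of stable matchings. Logarithms are to base two.

We use four known facts. The first three can be found in [2,3], and the fourth is [15].

- **(F1)** Under every schedule, deferred acceptance ends at the proposer-optimal stable matching $M_0$. Proposer $p$ proposes to $M_0(p)$ and to the receivers he prefers to her, and to no others.
- **(F2)** For stable $M,M'$, giving each proposer the better of his two partners yields a stable matching $M\wedge M'$. Giving him the worse yields a stable matching $M\vee M'$. These operations make $\mathrm{Stab}(I)$ a distributive lattice.
- **(F3)** If $(p,r)$ is a stable pair and $M$ is stable, then $p$ weakly prefers $M(p)$ to $r$ exactly when $r$ weakly prefers $p$ to $M(r)$.
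- **(F4)** Subsets $\mathcal X,\mathcal Y$ of a finite distributive lattice satisfy $|\mathcal X||\mathcal Y|\le|\mathcal X\wedge\mathcal Y||\mathcal X\vee\mathcal Y|$, where the sets on the right consist of all pairwise meets and joins.

The *pointer vector* of a state records how many proposals each proposer has made. By [1, Lemma 7.1 and Theorem 7], an instance is doubly prime exactly when there is no partition of $P$ into two non-empty parts over which the set of reachable pointer vectors is the product of its projections. The reader may take this as the definition.

The *proposal graph* $H(I)$ has vertex set $P\cup R$ and an edge for every proposal of a complete run. One direction of the next lemma is proved in [1], and the other is checked there at small sizes.

### Lemma 1 (double primality is connectivity) [PROVED]

*An instance is doubly prime if and only if its proposal graph is connected.*

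**Proof.** Different components of $H(I)$ run independently, so a disconnected graph gives a product.

Conversely, suppose there is a product over $P=P_1\cup P_2$. Then we can reach the state in which $P_1$ has made all its proposals and $P_2$ has made none. In that state each $p\in P_1$ is held by $M_0(p)$, since he is the best proposer she sees in the entire run. Every receiver addressed by $P_1$ holds a member of $P_1$. Hence $P_1$ addresses only $M_0(P_1)$. Likewise $P_2$ addresses only $M_0(P_2)$, and $H(I)$ is disconnected. QED

### Lemma 2 (any connecting set can be sacrificed) [PROVED]

*Let $T$ be a set of pairs such that $M_0\cup T$ is connected. There is a doubly prime instance $I'$ on the same agents in which every stable matching of $I$ disjoint from $T$ is stable. Deferred acceptance on $I'$ makes $2n-1$ proposals and ends at $M_0$.*

**Proof.** Shrink $T$ so that it is disjoint from $M_0$ and $M_0\cup T$ is a spanning tree. In $I'$, proposer $p$ lists his $T$-neighbours first, then $M_0(p)$, then the other receivers in their old order. Each receiver moves her $T$-neighbours to the end of her list.

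Let $M\in\mathrm{Stab}(I)$ avoid $T$, and suppose $(p,r)$ blocks it in $I'$. Since $r$ prefers $p$ to $M(r)$, the pair is not in $T$, and she has the same preference in $I$. If $r=M_0(p)$, then $p$ prefers $r$ to $M(p)$ in $I$ by optimality of $M_0$. Otherwise neither $r$ nor $M(p)$ was moved in his list, and the same holds. So $(p,r)$ blocks $M$ in $I$, a contradiction.

In particular $M_0$ is stable in $I'$, so the proposer-optimal matching of $I'$ lies inside $M_0\cup T$. A tree has at most one perfect matching, so that matching is $M_0$. By (F1), $H(I')=M_0\cup T$, and Lemma 1 applies. QED

### Corollary 2.1 (a constant fraction at every size) [PROVED]

*For every instance, some doubly prime instance on the same agents keeps at least $2/9$ of its stable matchings.*

**Proof.** For $n\le2$, keeping $M_0$ is enough. For $n\ge3$, grow a tree from one edge of $M_0$. When it contains $k$ edges of $M_0$, there are $k(n-k)$ pairs joining its proposers to outside receivers. A perfect matching contains at most $\min(k,n-k)$ of them. So one of these pairs lies in at most a fraction $1/\max(k,n-k)$ of the stable matchings avoiding the current $T$. Add it to $T$, and attach the corresponding edge of $M_0$ to the tree.

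The fraction kept is at least $\prod_{k=1}^{n-1}(1-1/\max(k,n-k))$. This equals $1/4$ for odd $n$, and $m(m-1)/(2m-1)^2\ge2/9$ for $n=2m$. QED

## 3. Segments, and the bundles they form

Let $\mu$ be the uniform measure on $\mathrm{Stab}(I)$, and put $x_e=\mu\{M:e\in M\}$. The numbers $x_e$ sum to one at each agent.

For a stable pair $e=(p,r)$, let $B_e$ be the set of stable matchings in which $p$ weakly prefers his partner to $r$. Call $\mu(B_e)$ the *level* of $e$, and define a pseudometric on the stable pairs by

$$d(e,e')=\mu(B_e\,\triangle\,B_{e'}).$$

If $e$ and $e'$ share a proposer, then $B_e$ and $B_{e'}$ are nested. By (F3) the same holds if they share a receiver. In both cases the distance is the difference of the levels.

**Scales and segments.** A *scale* is a power of two $j$ with $n^{1/4}\le j\le n^{1/2}$. Let $J$ be the set of scales, so that $|J|\ge\frac15\log n$ for large $n$. An *offset* is an integer $s$ with $0\le s<\max J$.

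Number each proposer's stable pairs $1,2,\dots$ in his order of preference. Given $s$, a *$j$-segment* $g$ consists of the pairs numbered $i+1,\dots,i+j$ of one proposer, where $i\ge1$ and $i\equiv s\pmod j$. Its *ends* $g^-$ and $g^+$ are the pairs numbered $i$ and $i+j$. There are at most $n^2/j$ such segments, and each is a union of segments of any smaller scale.

Let $A_g$ be the set of stable matchings containing a pair of $g$. Then $A_g=B_{g^+}\setminus B_{g^-}$, so

$$\mu(A_g)=d(g^-,g^+),\qquad \mu(A_g\triangle A_h)\le d(g^-,h^-)+d(g^+,h^+).\tag{1}$$

**Bundles.** An *$(\varepsilon,c)$-system* at scale $j$ is a family of disjoint sets of $j$-segments, called *bundles*, with three properties.

- **(B1)** Each bundle has exactly $cj$ segments.
- **(B2)** For $g,h$ in the same bundle, $\mu(A_g)\le j/(\varepsilon n)$ and $\mu(A_g\triangle A_h)\le\varepsilon j/n$.
- **(B3)** At most $20\varepsilon n^2$ stable pairs lie outside the bundled segments.

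### Lemma 3 (bundles exist at most scales) [PROVED]

*For every $\varepsilon\in(0,1)$ there is $c(\varepsilon)\in(0,1)$ such that the following holds for all sufficiently large $n$ and every instance of size $n$. If the offset and the scale are independent and uniform, an $(\varepsilon,c(\varepsilon))$-system exists with probability at least $3/4$.*

**Proof.** Let $V(e,u)$ be the number of stable pairs within distance $u$ of $e$, so $1\le V\le n^2$. At scale $j$ put

$$\delta=j/n,\qquad \rho=\varepsilon\delta/8,\qquad a=\varepsilon\rho n/6=\varepsilon^2j/48.$$

*Most small balls are large.* Cut $[0,1]$ into at most $3/\rho$ intervals of length at most $\rho/2$. A *cell* consists of the stable pairs of one agent with levels in one interval. First delete the pairs whose proposer cell has fewer than $a$ members. Then delete those whose receiver cell has fewer than $a$ members left. Each step deletes at most $3na/\rho=\varepsilon n^2/2$ pairs.

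A pair that remains has in its receiver cell at least $a$ survivors of the first step. These have distinct proposers, and each lies in a proposer cell of size at least $a$. Thus $V(e,\rho)\ge a^2$ for all but $\varepsilon n^2$ stable pairs.

*Most balls grow slowly.* Let $\ell=\lceil\log(32/\varepsilon^2)\rceil$ and $D=2^{10\ell/\varepsilon}$. We have $4\delta/\varepsilon\le2^\ell\rho$, and $\rho$ doubles from one scale to the next. Telescoping gives, for each $e$,

$$\sum_{j\in J}\log\frac{V(e,4\delta/\varepsilon)}{V(e,\rho)}\le2\ell\log n.$$

So the ratio exceeds $D$ for at most $\varepsilon|J|$ scales. Call $e$ *regular* at scale $j$ if this ratio is at most $D$ and $V(e,\rho)\ge a^2$. On average over $j$, at most $2\varepsilon n^2$ stable pairs are not regular.

*Discarding segments.* Over the choice of offset, a given pair is an end with probability at most $1/j$, and it is then an end of at most two segments. The segments with an irregular end therefore contain at most $4\varepsilon n^2$ pairs in expectation. With probability at least $3/4$ they contain at most $16\varepsilon n^2$. Assume this, and discard them.

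Also discard the segments with $\mu(A_g)>\delta/\varepsilon$. Each proposer has at most $\varepsilon/\delta$ of these, so they contain at most $\varepsilon n^2$ pairs. At most $2jn\le\varepsilon n^2$ stable pairs lie in no segment.

*Grouping the rest.* Take a maximal set $\mathcal N$ of regular pairs at mutual distances greater than $2\rho$. Their $\rho$-balls are disjoint, so $|\mathcal N|\le n^2/a^2$. Assign each regular pair to a point of $\mathcal N$ within distance $2\rho$. The *type* of a segment is the ordered pair of points assigned to its ends. By (1), segments of one type satisfy $\mu(A_g\triangle A_h)\le8\rho=\varepsilon\delta$.

Fix the first point of a type. Every possible second point is within $\delta/\varepsilon+4\rho\le3\delta/(2\varepsilon)$ of it. The disjoint $\rho$-balls of these second points therefore lie in the $(4\delta/\varepsilon)$-ball of any one of them. Regularity of the one with the smallest $\rho$-ball shows that there are at most $D$ of them. So there are at most $Dn^2/a^2$ types.

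Let $c$ be a negative power of two with $c\le\varepsilon^5/(48^2D)$. For large $n$, $cj$ is an integer. Divide each type into bundles of $cj$ segments, leaving fewer than $cj$ over. The leftovers contain at most $cj^2Dn^2/a^2\le\varepsilon n^2$ pairs. In all, at most $19\varepsilon n^2$ pairs are lost. QED

## 4. Two matchings, one exploration

From now on $M$ and $M'$ are independent samples from $\mu$.

Two pairs $(p,r)$ and $(p',r')$ with $p\ne p'$ are *compatible* if $r\ne r'$ and neither $(p,r')$ nor $(p',r)$ blocks them. A map $P\to R$ is a stable matching exactly when its pairs are pairwise compatible. Join two proposers if a pair of one in $M\cup M'$ is incompatible with a pair of the other in $M\cup M'$. The components of this graph are the *clusters*.

An *exploration* starts with $X_0=\emptyset$. At time $t$ it chooses a proposer outside $X_t$, by a deterministic rule based on what it has seen. It reveals his cluster, together with $M$ and $M'$ on that cluster, and adds the cluster to $X_t$ to form $X_{t+1}$. Once $X_t=P$ it does nothing, and it ends at time $n$. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history at time $t$. Proposers outside $X_t$, and their segments, are *live*.

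### Lemma 4 (clusters are ordered, and the remainder is symmetric) [PROVED]

*(a) Either all proposers of a cluster weakly prefer $M$, or all weakly prefer $M'$.*

*(b) Under $\mathbb P_t$, the matchings $M$ and $M'$ are independent, and their restrictions to the live proposers have the same law.*

**Proof.** (a) Let $X$ be the set of proposers who strictly prefer $M$. A pair of $M\cup M'$ at a proposer in $X$ and a pair at a proposer outside $X$ occur together in one of $M$, $M'$, $M\wedge M'$, $M\vee M'$. They are therefore compatible, and $X$ is a union of clusters.

(b) Consider a history that has revealed a set $X$ with restrictions $m,m'$. It occurs exactly when $X$ is a union of clusters and the restrictions to $X$ are $m,m'$, because these data determine the clusters inside $X$ and hence every choice made. Equivalently, $M|_X=m$, $M'|_X=m'$, and each of the two restrictions to $P\setminus X$ consists of pairs compatible with each other and with all of $m\cup m'$. This imposes the same condition on the two restrictions separately. They are thus independent and uniform on one set. QED

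We count common pairs with weights:

$$\omega_e=\frac1{1+nx_e},\qquad Z=\sum_{e\in M\cap M'}\omega_e,\qquad Z_t=\mathbb E_tZ.$$

Then $Z_t$ is a non-negative martingale with $Z_n=Z$ and

$$Z_0=\sum_e\omega_ex_e^2\le\sum_e x_e/n=1.$$

Fix the exploration that always chooses a live proposer maximising $\mathbb E_t|Z_{t+1}-Z_t|$, with ties broken in a fixed order. Call the maximum $\sigma_t$, and put $\sigma_t=0$ if nobody is live.

### Lemma 5 (influence forces fluctuation, and fluctuation is limited) [PROVED]

*(a) For every $L>0$, $\ \mathbb E\sum_t\sigma_t^2\,\mathbf 1\{Z_t\le L\}\le8L^{3/2}$.*

*(b) Let $p$ be live at time $t$. Let $\varphi(M)$ depend only on $M(p)$, with $|\varphi|\le1$ and $\mathbb E_t\varphi(M)=0$. Then*

$$\sigma_t\ge\sum_e\omega_ey_e^2,\qquad\text{where } y_e=\mathbb E_t[\varphi(M)\mathbf 1\{e\in M\}].$$

**Proof.** (a) Factor $Z_{t+1}-Z_t$ as a difference of squares. Cauchy–Schwarz gives

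$$\sigma_t^2\le4Z_t\,\mathbb E_t\big(\sqrt{Z_{t+1}}-\sqrt{Z_t}\big)^2=8Z_t^{3/2}\big(\sqrt{Z_t}-\mathbb E_t\sqrt{Z_{t+1}}\big).$$

The last bracket is non-negative, and its expectations sum over $t$ to at most $\sqrt{Z_0}\le1$.

(b) By Lemma 4(b), replacing $M$ by $M'$ does not change $y_e$. At proposers that are not live, both values are zero. Independence gives $\mathbb E_t[Z\varphi(M)\varphi(M')]=\sum_e\omega_ey_e^2$.

Suppose $p$ were chosen at time $t$. Then $\varphi(M)\varphi(M')$, which has conditional mean zero, would be known at time $t+1$. For that choice,

$$\sum_e\omega_ey_e^2=\mathbb E_t[(Z_{t+1}-Z_t)\varphi(M)\varphi(M')]\le\mathbb E_t|Z_{t+1}-Z_t|.$$

The right side is at most $\sigma_t$ by maximality. QED

## 5. Light pairs are rarely shared

### Theorem 6 (two samples rarely share a light pair) [PROVED]

*For every $K\ge1$ and $\eta\in(0,1)$ there is $n_0$ such that, in every instance of size $n\ge n_0$,*

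$$\mathbb P\big(M\cap M'\text{ contains a pair }e\text{ with }x_e\le K/n\big)\le\eta.$$

Call such pairs *light*. The proof considers the event that a light pair is shared while $Z_t$ stays bounded. Steps 1 to 3 show that the proposers bundled with that pair essentially lie in one cluster, since otherwise the martingale would fluctuate too often. One cluster means one order between $M$ and $M'$. Step 4 uses that order and (F4) to produce additional common pairs at each of many scales, more than a bounded $Z$ allows.

**Proof.** Suppose the probability exceeds $\eta$. We derive a contradiction for large $n$.

**Constants.** Choose the following in order. All depend only on $K$ and $\eta$.

1. $L=2/\eta$ and $L_1=(K+1)L$.
2. A power of two $k\ge384K^2/\eta^2$.
3. $\varepsilon>0$ with $\varepsilon(20K^2+2kK+5k^2L_1)\le\eta/4$, then $c=c(\varepsilon)$ and $\beta=c\varepsilon^3$.
4. A power of two $\Lambda\ge8L_1/(\beta^2\varepsilon c)$, and $\gamma=\beta/(2\Lambda)$.
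5. $\varepsilon'=\varepsilon^2c\gamma^2/(168K^2)$, then $c'=c(\varepsilon')$ and $\theta=\varepsilon'c'\gamma^2/32$.

A light pair has weight at least $1/(K+1)$. So at most $L_1$ light pairs are shared when $Z\le L$.

Call a scale $j$ *good* if it has an $(\varepsilon,c)$-system and $j/\Lambda$ is a scale with an $(\varepsilon',c')$-system. By Lemma 3, a random offset and scale fail this test with probability at most $\frac12+(\log\Lambda)/|J|$. Fix an offset with at least $|J|/3$ good scales. For each good scale fix both systems, called its *coarse* and *fine* systems.

Let $A_g^*\subseteq A_g$ be the set of stable matchings containing a light pair of $g$, and put $w_t(g)=\mathbb P_t(M\in A_g^*)$. By Lemma 4(b) and Cauchy–Schwarz, the contribution of a live segment $g$ to $Z_t$ satisfies

$$\sum_{e\in g}\omega_e\,\mathbb P_t(e\in M)^2\ge\frac{w_t(g)^2}{(K+1)|g|}.\tag{2}$$

A good scale $j$ is *open* at time $t$ if at least $\varepsilon cj$ live $j$-segments have $w_t(g)\ge\beta$. Let $G$ be the event $\max_tZ_t\le L$. The maximal inequality for non-negative martingales gives $\mathbb P(G)\ge1-\eta/2$.

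**Step 1. An open scale usually forces $\sigma_t\ge\theta$.** Fix a good scale $j$ and put $j'=j/\Lambda$. For a $j'$-segment $h$ in a fine bundle $\mathcal B$, define

$$\xi_h=\mathbf 1\{M'\in A_h^*\}\cdot\frac1{|\mathcal B|}\sum_{h'\in\mathcal B}\mathbf 1\{M\in A_h\triangle A_{h'}\}.$$

For a $j'$-segment in no fine bundle, put $\xi_h=\mathbf 1\{M,M'\in A_h^*\}$. Let $Y=j^{-1}\sum_h\xi_h$.

Since $\mu(A_h^*)\le Kj'/n$, properties (B2) and (B3) give $\mathbb EY\le K\varepsilon'+20K^2\varepsilon'\le21K^2\varepsilon'$. By the maximal inequality, with probability at least $1-\varepsilon$,

$$\mathbb E_tY<\varepsilon c\gamma^2/8\quad\text{for all }t.\tag{3}$$

We claim that if (3) holds, $j$ is open at $t$, and $Z_t\le L$, then $\sigma_t\ge\theta$.

By (2), at most $4L_1j'/\beta^2\le\varepsilon cj/2$ live $j'$-segments have $w_t>\beta/2$. Hence at least $\varepsilon cj/2$ live $j$-segments have $w_t\ge\beta$ while each of their $\Lambda$ parts has $w_t\le\beta/2$. In such a segment, the parts with $w_t<\gamma$ contribute less than $\beta/2$, so at least two parts have $w_t\ge\gamma$. Their events $A_h$ are disjoint. One of them therefore satisfies

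$$w_t(h)\ge\gamma,\qquad \mathbb P_t(M\in A_h)\le\tfrac12.\tag{4}$$

This gives at least $\varepsilon cj/2$ live segments satisfying (4). By (3), one of them has $\mathbb E_t\xi_h<\gamma^2/4$. It lies in a fine bundle $\mathcal B$, since otherwise $\mathbb E_t\xi_h\ge\gamma^2$. By conditional independence, the average of $\mathbb P_t(M\in A_h\triangle A_{h'})$ over $h'\in\mathcal B$ is less than $\gamma/4$.

Apply Lemma 5(b) with $\varphi=\mathbf 1_{A_h}-q$, where $q=\mathbb P_t(M\in A_h)\in[\gamma,\frac12]$. For $h'\in\mathcal B$,

$$\sum_{e\in h'}y_e=\mathbb E_t[\varphi(M)\mathbf 1\{M\in A_{h'}\}]\ge q(1-q)-\mathbb P_t(M\in A_h\triangle A_{h'}).$$

These sums average at least $\gamma/4$. Also $\sum_{e\in h'}\omega_e^{-1}=j'+n\mu(A_{h'})\le2j'/\varepsilon'$. Cauchy–Schwarz now gives

$$\sigma_t\ge\frac{\varepsilon'}{2j'}\sum_{h'\in\mathcal B}\Big(\sum_{e\in h'}y_e\Big)^2\ge\frac{\varepsilon'}{2j'}\cdot c'j'\cdot\frac{\gamma^2}{16}=\theta,$$

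which proves the claim.

**Step 2. Most good scales are rarely open.** At time $t$, rank the live proposers by decreasing contribution to $Z_t$. Each has at most $1/\beta$ segments of scale $j$ with $w_t\ge\beta$. If $j$ is open, (2) shows that at least $m_j=\beta\varepsilon cj$ proposers each contribute at least $\beta^2/((K+1)j)$.

For large $n$, the interval $(m_j/2,m_j]$ contains at least $m_j/4$ ranks. These intervals are disjoint for different scales. So when $Z_t\le L$, at most $4L_1/(\beta^3\varepsilon c)$ scales are open. With Lemma 5(a), this gives

$$\sum_{j\text{ good}}\mathbb P\big(\exists t:\ j\text{ is open at }t,\ Z_t\le L,\ \sigma_t\ge\theta\big)\le\frac{4L_1}{\beta^3\varepsilon c}\cdot\frac{8L^{3/2}}{\theta^2}.$$

The right side does not depend on $n$, so only boundedly many terms exceed $\varepsilon$. By Step 1, every other good scale satisfies

$$\mathbb P\big(G\text{ holds and }j\text{ is open at some time}\big)\le2\varepsilon.\tag{5}$$

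The number of good scales satisfying (5) therefore tends to infinity with $n$, uniformly over instances.

**Step 3. Around a common pair, the matchings are ordered.** Fix a good scale $j$ satisfying (5). For a coarse bundle $\mathcal B$, draw $g_0,\dots,g_k$ uniformly from $\mathcal B$, independently of each other and of $M,M'$. Let $p_i$ be the proposer of $g_i$. For a function or event $F$, write

$$\langle F\rangle=\sum_{\mathcal B}|\mathcal B|\;\mathbb E[F].$$

This is integration against a finite measure. Let $C_i$ be the event that $M$ and $M'$ share a light pair of $g_i$.

The quantity $\langle C_0\cap G\rangle$ is the expected number of bundled light common pairs, counted on $G$. By (B3), the expected number of unbundled light common pairs is at most $20\varepsilon K^2$. Our supposition thus gives

$$\langle C_0\cap G\rangle\ge\eta/2-20\varepsilon K^2.\tag{6}$$

Let $N$ be the event that both matchings lie in every $A_{g_i}$. Given $M\in A_{g_0}\setminus A_{g_i}$, the probability of $C_0$ is at most $K/n$. The same holds with the matchings exchanged. By (B2),

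$$\langle C_0\setminus N\rangle\le2k\cdot\frac{n^2}j\cdot\frac{\varepsilon j}n\cdot\frac Kn=2kK\varepsilon.\tag{7}$$

Call an index $i\ge1$ *active* if $M\in A_{g_i}^*$ or $M'\in A_{g_i}^*$. Let $S$ be the event that $M,M'\in A_{g_1}$, that index 2 is active, and that $p_1$ is revealed strictly before $p_2$. Let $\tau$ be the first time with $p_1\in X_\tau$. On $S$, the segment $g_2$ is live at $\tau$. We bound $\langle C_0\cap G\cap S\rangle$ in three cases. In each we use that, on $G$, at most $L_1$ choices of $g_0$ satisfy $C_0$.

- **$w_\tau(g_2)<\beta$.** Fix $g_1,g_2$. The event $M,M'\in A_{g_1}$ has probability at most $(j/(\varepsilon n))^2$ and is known at time $\tau$. The conditional probability that index 2 is active is then less than $2\beta$. There are at most $n^2/(cj^2)$ bundles, so the contribution is at most $2\beta L_1/(c\varepsilon^2)=2\varepsilon L_1$.
- **$w_\tau(g_2)\ge\beta$ and $j$ is not open at $\tau$.** Given $M,M',g_0,g_1$, fewer than $\varepsilon cj$ of the $cj$ choices of $g_2$ qualify. The contribution is at most $\varepsilon L_1$.
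- **$j$ is open at $\tau$.** By (5), the contribution is at most $2\varepsilon L_1$.

So $\langle C_0\cap G\cap S\rangle\le5\varepsilon L_1$. The same bound holds for any two distinct indices from $1,\dots,k$. If two proposers lie in different clusters, one is revealed strictly before the other. Hence (6), (7) and the choice of $\varepsilon$ give

$$\big\langle C_0\cap N\cap\{Z\le L\}\cap\{\text{all }p_i\text{ with }i\text{ active lie in one cluster}\}\big\rangle\ge\eta/4.$$

This event is unchanged when $M$ and $M'$ are exchanged. By Lemma 4(a),

$$\big\langle C_0\cap N\cap\{Z\le L\}\cap\{\text{all }p_i\text{ with }i\text{ active weakly prefer }M\}\big\rangle\ge\eta/8.\tag{8}$$

**Step 4. Order produces too many common pairs.** Keep the scale $j$ of Step 3. Given $M$ and $g_0,\dots,g_k$, let $\mathcal L$ be the set of stable matchings $M'$ such that

- $N$ holds and $Z\le L$, and
- $p_i$ weakly prefers $M$ to $M'$ for every $i\in\{0,\dots,k\}$ with $M\in A_{g_i}^*$.

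Let $\mathcal L_i$ consist of the members of $\mathcal L$ satisfying $C_i$, and put $a_i=\mu(\mathcal L_i)$. Let $U$ be the indicator that $M$ lies in every $A_{g_i}$. Then

$$0\le a_i\le\frac KnU,\qquad \langle U\rangle\le\sum_g\mu(A_g)\le n,\qquad \langle a_0\rangle\ge\frac\eta8,$$

where the sum is over $j$-segments. The last inequality is (8), since $C_0$ supplies the preference condition for $i=0$.

The $a_i$ are exchangeable. Cauchy–Schwarz applied to their mean $\bar a$ gives

$$\frac{\eta^2}{64n}\le\langle\bar a^2\rangle\le\frac{\langle a_0^2\rangle}{k+1}+\langle a_0a_1\rangle\le\frac{K^2}{kn}+\langle a_0a_1\rangle.\tag{9}$$

We must avoid counting the same two pairs at many scales. Say that stable pairs $e,e'$ are *together* at a good scale if they lie in segments of one coarse bundle. Say that $(e,e')$ is *new* at $j$ if they are together at $j$ but at no good scale at most $j/k$. Each $(e,e')$, including the case $e=e'$, is new for at most $\log k$ scales.

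When $U=1$, let $e_i$ be the pair of $M$ in $g_i$. A coarse bundle at scale $j''$ contains at most $cj''$ pairs of $M$. Summing over $j''\le j/k$, we see that for fixed $M$ and $g_0$, the pair $(e_0,e_1)$ fails to be new for at most $2cj/k$ choices of $g_1$. These contribute at most $2K^2/(kn)$ to $\langle a_0a_1\rangle$. By (9) and the choice of $k$,

$$\big\langle a_0a_1\mathbf 1\{(e_0,e_1)\text{ is new}\}\big\rangle\ge\frac{\eta^2}{64n}-\frac{3K^2}{kn}\ge\frac{\eta^2}{128n}.\tag{10}$$

Suppose $a_0a_1>0$. Then $e_0$ and $e_1$ are light, so $p_0$ and $p_1$ weakly prefer $M$ to every member of $\mathcal L$. Take $M_1\in\mathcal L_0$ and $M_2\in\mathcal L_1$. Their meet gives each proposer his better partner, so it contains both $e_0$ and $e_1$. It lies inside $M_1\cup M_2$, so the pairs it shares with $M$ have total weight at most $2L$. Their join lies in $A_{g_0}$, because both matchings do. By (F4) and (B2),

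$$\mu\{M':C_0\text{ and }C_1\text{ hold, and }Z\le2L\}\ge\frac{a_0a_1}{\mu(A_{g_0})}\ge\frac{\varepsilon n}j\,a_0a_1.\tag{11}$$

Let $W_j$ count the ordered choices $(e,e')$ of light common pairs of $M,M'$ that are new at $j$. In $\langle\cdot\rangle$, each choice of $(g_0,g_1)$ from a bundle has weight $1/(cj)$. So (10) and (11) give

$$\mathbb E\big[W_j\mathbf 1\{Z\le2L\}\big]\ge cj\cdot\frac{\varepsilon n}j\cdot\frac{\eta^2}{128n}=\frac{c\varepsilon\eta^2}{128}.$$

On the other hand, $\sum_jW_j\le(2L_1)^2\log k$ whenever $Z\le2L$. The number of good scales satisfying (5) is therefore bounded in terms of $K$ and $\eta$. For large $n$ this contradicts Step 2. QED

## 6. Double primality is asymptotically free

### Theorem 7 (almost all stable matchings can be kept) [PROVED]

*For every $\alpha\in(0,1)$ there is $n_0$ with the following property. For every instance $I$ of size $n\ge n_0$, there is a doubly prime instance $I'$ on the same agents with*

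$$|\mathrm{Stab}(I)\cap\mathrm{Stab}(I')|\ge(1-\alpha)\,|\mathrm{Stab}(I)|.$$

*Deferred acceptance on $I'$ makes exactly $2n-1$ proposals and ends at the same matching as on $I$.*

**Proof.** Put $\varepsilon=\alpha/4$, and apply Theorem 6 with $K=4$ and $\eta=\varepsilon^5/128$. The *cost* of a set of pairs is the probability that $M$ meets it. Cost is subadditive. By Theorem 6, the set of light pairs of a random stable matching has expected cost at most $\eta$.

We build $T$ from the empty set. Each component of $M_0\cup T$ has equally many proposers and receivers. Call it *small* if it has at most $n/2$ proposers, so that at most one component is not small. A pair is *crossing* if it joins two components. A proposer in a small component has at least $n/2$ crossing pairs.

While the graph is disconnected, make the first of the following moves that applies.

1. **Some crossing pair has $x_e\le\varepsilon/n$.** Add it. Moves of this kind have total cost at most $\varepsilon$.

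2. **There are at most $\varepsilon n+1$ components.** A proposer in a small component has a crossing pair with $x_e\le2/n$. Add it. Moves of this kind have total cost at most $2\varepsilon$.

3. **Otherwise.** Choose one proposer from each small component, more than $\varepsilon n$ in all. Each has at most $n/4$ pairs that are not light. So each has at least $n/4$ light crossing pairs, all with $x_e>\varepsilon/n$.

   Let $u(M')$ count the chosen proposers whose pair in $M'$ is light and crossing. Then $\mathbb Eu\ge\varepsilon^2n/4$ and $u\le n$, so $u\ge\varepsilon^2n/8$ with probability at least $\varepsilon^2/8$. Some $M'$ with this property has light pairs of cost at most $8\eta/\varepsilon^2$. Add those pairs.

   At least $u(M')$ components take part in a merger, so the number of components falls by at least $\varepsilon^2n/16$. There are at most $16/\varepsilon^2$ such moves, of total cost at most $128\eta/\varepsilon^4=\varepsilon$.

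The final graph is connected, and $T$ has cost at most $4\varepsilon=\alpha$. Apply Lemma 2. QED

By Lemma 1, no doubly prime instance makes fewer than $2n-1$ proposals.

### Corollary 7.1 (the two maxima are asymptotically equal) [PROVED]

*We have $f_{\rm dp}(n)/f(n)\to1$ as $n\to\infty$, and $f_{\rm dp}(n)\ge\frac29f(n)$ for every $n$.*

**Proof.** Apply Theorem 7 and Corollary 2.1 to an instance attaining $f(n)$. QED

## 7. The loss can vanish slowly

### Theorem 8 (a logarithmic loss can be unavoidable) [PROVED]

*For every $h\ge1$ there is an instance $I_h$ of size $n=2^h$ such that every doubly prime instance $I'$ on the same agents satisfies*

$$|\mathrm{Stab}(I_h)\setminus\mathrm{Stab}(I')|\ge\frac{|\mathrm{Stab}(I_h)|}{2(h+1)}.$$

**Proof.** Starting from the instance $I_0$ of size one, we construct $I_h$ with three properties.

- **(i)** The two ranks of every pair sum to $n+1$.
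- **(ii)** Every pair has $x_e=1/n$.
- **(iii)** If the pairs of a set $T$ have distinct proposers, or have distinct receivers, then $\mathbb E|M\cap T|^2\le(h+1)|T|/n$.

*Construction.* Put $m=n/2$, and split the sides into equal halves $P_0,P_1$ and $R_0,R_1$. Place a copy of $I_{h-1}$ on each $P_a\times R_b$, and call it *diagonal* if $a=b$. Each proposer lists his diagonal copy first. Each receiver lists her off-diagonal copy first. This gives (i).

By (i), the pairs of proposer rank $m$ form a perfect matching $F$, and those of proposer rank $m+1$ form a perfect matching $F'$. Following $F$ and $F'$ alternately through $P_0,R_0,P_1,R_1,P_0$ defines a permutation of $P_0$. Relabel the proposers within one copy to make this permutation an $m$-cycle. Then $F\cup F'$ is connected.

*The stable matchings.* Let $M$ be stable. Let $P^*$ and $R^*$ be the proposers and receivers that it matches diagonally, so $|P^*|=|R^*|$.

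If $p\notin P^*$, he prefers $F(p)$ to his partner. She gives him rank $m+1$, so stability forces $F(p)\notin R^*$. Counting gives $F(P^*)=R^*$. Similarly, if $r\in R^*$, she prefers $F'(r)$ to her partner. He gives her rank $m+1$, which forces $F'(r)\in P^*$. Hence $F'(R^*)=P^*$.

By connectivity, $P^*$ is empty or all of $P$. So $M$ is a union of stable matchings of the two diagonal copies, or of the two off-diagonal copies. Conversely, every such union is stable, because on one side every agent is matched within the copy it lists first.

A uniform stable matching therefore chooses one of the two alternatives with probability $1/2$, and then samples its two copies independently. This gives (ii).

For (iii), let $t_{ab}\le m$ be the number of pairs of $T$ in $P_a\times R_b$. Use induction and the inequality $2uv\le m(u+v)$ for $0\le u,v\le m$:

$$\mathbb E|M\cap T|^2\le\frac12\left(\frac{h|T|}m+\frac{2t_{00}t_{11}+2t_{01}t_{10}}{m^2}\right)\le\frac{(h+1)|T|}n.$$

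*The loss.* Let $I'$ be doubly prime. Its proposal graph is connected and $n\ge2$, so every edge of its terminal matching has an endpoint on a rejected pair. Hence at least $n/2$ proposers or at least $n/2$ receivers lie on rejected pairs. Choose a set $T$ of $n/2$ rejected pairs with distinct proposers or with distinct receivers.

By (F1), no stable matching of $I'$ meets $T$. For $M$ uniform on $\mathrm{Stab}(I_h)$, properties (ii) and (iii) give

$$\mathbb P(M\cap T\ne\emptyset)\ge\frac{(\mathbb E|M\cap T|)^2}{\mathbb E|M\cap T|^2}\ge\frac{1/4}{(h+1)/2}=\frac1{2(h+1)}.$$

QED

## 8. Open problems

**A. Is the worst-case loss of order $1/\log n$?** Theorem 8 gives this as a lower bound at powers of two. The constants in Theorem 6 grow far too quickly to approach it from above.

**B. Is $f_{\rm dp}(n)<f(n)$ for infinitely many $n$?** Corollary 7.1 allows either answer. Besides size four, the inequality is strict at size two. There a connected proposal graph forces a common first choice and hence a unique stable matching, whereas $f(2)=2$.

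**C. Does Theorem 7 hold for arbitrary distributions on the stable matchings?** Lemma 3 uses no property of the uniform measure, but Lemma 4(b) and the application of (F4) do.

## Data and code availability

No data or code were used.

## Generative AI disclosure

This paper, including its proofs, was produced by the language model Claude. It has not been independently refereed or machine-checked.
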